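\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Low-rank Panel Quantile Regression:\\ Minimax Estimation for Every Bounded Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study panel quantile regressions whose coefficients vary over individuals and time and form bounded matrices of low rank. The regressors are bounded and strictly exogenous, but otherwise arbitrary. The errors satisfy a quantile restriction and a density condition given past errors. We show that, for every design and every cellwise quadratic loss, the minimax risk is governed by two oracle problems: individual regressions with known factors and period regressions with known loadings. The upper and lower bounds agree up to logarithms, powers of the rank, and a doubling of the rank. Restricted strong convexity (RSC) is not needed. For regressors that are independent across individuals and persistent over time we find the minimax rate up to logarithms. It is $N^{-1}+\sqrt{\ell}/T$ for autoregressive paths with correlation length $\ell\le T$. We also show that uniform RSC is equivalent to the absence of large collinear blocks, and we give tests of homogeneity and additivity that are valid in finite samples without identification. The estimator is defined by an exhaustive search and is not claimed to run in polynomial time.
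\end{abstract}

\section{Introduction}

A panel quantile regression whose coefficients change with both the individual and the period has one coefficient vector per observation. Such a model can become estimable when each coefficient matrix has low rank. Chernozhukov et al.\ (2019) develop this idea for conditional means, and Wang, Su and Zhang (2022) develop it for conditional quantiles. Both papers assume restricted strong convexity (RSC). Both also take each regressor to be a common component plus a weakly dependent remainder. Regressors that are highly persistent, set by policy, or nearly collinear in parts of the panel are not covered. Two questions arise. Given the regressors that one actually has, how accurately can the slopes be estimated? Can one test hypotheses about them without knowing whether they are identified?

For the first question, we compare the model with two elementary problems. If the factors were known, one would run a regression for each individual. If the loadings were known, one would run a regression for each period. Let $\Or_K$ be the larger of these two oracle risks, at the least favorable $K$ factors or loadings. It is an explicit function of the individual and period Gram matrices. Let $\Rk_K$ be the minimax risk over bounded coefficient matrices of rank at most $K$. We prove that
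\[
cK^{-2}\,\Or_K\ \le\ \Rk_K\ \le\ CK^{2}\,\Or_{2K}\log^2(N+T)
\]
for every bounded, strictly exogenous design and all $N$ and $T$. The loss is the squared error of the conditional quantiles at any counterfactual design, with any weights on the cells. For the mean squared error of one slope matrix, the logarithmic factor improves to $\log(e+1/\Or_{2K})$, which yields a necessary and sufficient condition for uniform consistency. One estimator attains all these bounds without knowing the rank or the loss. Thus not knowing the factors and loadings costs little in the worst case, however badly the design is conditioned.

The theory gives new rates. Suppose that a regressor is independent across individuals and that its unpredictable change over $g\le\ell$ periods has size $(g/\ell)^H$. We determine the minimax rate up to logarithms for all $0<H<1$ and $1\le\ell\le T$. In the local-to-unity case the mean squared error has order $N^{-1}+T^{-1/2}$, although RSC then fails too badly to deliver consistency. We also determine what RSC requires of a design. In its uniform form it holds exactly when no large block of the panel is nearly collinear.

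For the second question, we invert a statistic built from residual signs whose null distribution is known exactly. The resulting tests of homogeneity and additivity have the correct level for every bounded design. They detect all alternatives whose distance from the null exceeds our bound on the estimation risk.

Three strands of literature are related. The first studies nuclear norm regularization in panels. Besides the two papers above, it includes Moon and Weidner (2018), Feng (2019) and Belloni et al.\ (2023), where the slopes are homogeneous. That literature derives rates under sufficient conditions on the design. We ask what is attainable for each design.

The second strand is matrix completion with a deterministic pattern, which corresponds to one coefficient matrix and one binary regressor. Chatterjee (2020) characterizes the sequences of patterns that permit stable recovery and asks for a nonasymptotic theory. Foucart et al.\ (2021) bound errors under rank-one weights. Xi, Yu and Chen (2024) derive a lower bound from the regression with known factors and match it for classes of monotone sampling probabilities. Chen, Xi and Yu (2024) treat arbitrary patterns for additive and rank-one matrices. Our lower bound uses the same natural reduction as Xi, Yu and Chen (2024). The new point is that this reduction is always nearly sharp. This remains true with arbitrary weights in the loss, and with several coefficient matrices whose errors can cancel through continuous regressors.

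The third strand supplies the ideas behind the estimator. Finite-sample inference from residual signs is developed by Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009). Calibrating a statistic across scales follows D\"umbgen and Spokoiny (2001). Choosing the simplest element of a confidence set follows Davies and Kovac (2001).

Section 2 presents the model and the estimator. Section 3 contains the minimax theory, and Section 4 the tests. Section 5 concludes. The proofs are in the supplement.

\textit{Notation.} We write $n=N+T$ and $d=p+1$. The Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$, and $|\cdot|$ is the Euclidean norm. An \emph{array} is a collection $\Delta=(\Delta_0,\dots,\Delta_p)$ of $N\times T$ matrices. Its value in cell $(i,t)$ is $\Delta_{it}\in\R^d$, and $\|\Delta\|_F^2=\sum_j\|\Delta_j\|_F^2$. The matrix $X\cdot\Delta$ has entries $X_{it}'\Delta_{it}$. A \emph{block} is a nonempty set $B=I\times J$, where $I\subset[N]$ and $J\subset[T]$ need not be intervals. We put $|B|=|I||J|$ and $s(B)=|I|+|J|$. The matrix $A_B$ equals $A$ on $B$ and zero elsewhere. The positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on $p$ and the constant $f$ in Assumption \ref{a1}.

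\section{Model and Estimation}

\subsection{Model}

Fix $\tau\in(0,1)$ and consider
\begin{equation}\label{model}
Y_{it}=\sum_{j=0}^pX_{j,it}\Theta^0_{j,it}+\epsilon_{it},\qquad i\in[N],\ t\in[T].
\end{equation}
We condition on the design $X$. An intercept corresponds to $X_{0,it}=1$, and a missing observation to $X_{it}=0$. Let
\[
\M_K=\{\Theta:\ \rank(\Theta_j)\le K,\ \|\Theta_j\|_{\max}\le1\text{ for }j=0,\dots,p\}.
\]

\begin{ass}\label{a1}
(i) $\|X_j\|_{\max}\le1$ for all $j$, and $\Theta^0\in\M_K$ for some $K\ge1$.

(ii) The cells can be listed in a fixed order so that the distribution function $F_{it}$ of $\epsilon_{it}$, given $X$ and the preceding errors, is continuous and satisfies
\[
F_{it}(0)=\tau,\qquad |F_{it}(y)-\tau|\ge f|y|\quad\text{for }|y|\le2d .
\]
\end{ass}

We take $f>0$ small enough that independent normal errors with unit variance and $\tau$-quantile zero satisfy (ii). Part (i) does not restrict the strength of the factors. Part (ii) requires no moments, and the conditional error distributions may differ across cells and depend on past errors. It excludes lagged outcomes as regressors. It also excludes serially correlated error signs, which the mixing condition of Wang, Su and Zhang (2022) allows.

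A \emph{target} is any real array $Z$. It defines the loss and the minimax risk
\[
L_Z(\Theta,\Theta^0)=\frac{\|Z\cdot(\Theta-\Theta^0)\|_F^2}{NT},\qquad
\Rk_K(X,Z)=\inf_{\tilde\Theta}\ \sup\ \E L_Z(\tilde\Theta,\Theta^0).
\]
The infimum is over all estimators. The supremum is over $\Theta^0\in\M_K$ and all error distributions that satisfy Assumption \ref{a1}(ii).

\medskip\noindent\textbf{Example 1.} If every $Z_{it}$ is the $j$-th unit vector, the loss is $\|\Theta_j-\Theta_j^0\|_F^2/(NT)$. We write $\Rk_{K,j}(X)$ for the minimax risk.

\medskip\noindent\textbf{Example 2.} Multiplying that unit vector by $\sqrt{w_{it}}$ gives the weighted error of the $j$-th slope. The weights may select the treated cells, for instance, and need not have low rank.

\medskip\noindent\textbf{Example 3.} If $Z$ contains counterfactual values of the regressors, the loss is the mean squared error of the counterfactual conditional quantiles.

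\subsection{Estimation Algorithm}

For a block $B$ and an integer $k\ge1$, define
\[
\V_k(B)=\{(X\cdot\Gamma)_B:\ \rank(\Gamma_j)\le k\text{ for all }j\},\qquad
\omega(B)=s(B)\log\frac{en}{s(B)} .
\]
Let $\psi(\Theta)$ be the matrix with entries $\tau-\one\{Y_{it}\le X_{it}'\Theta_{it}\}$.

\begin{itemize}
\item[Step 1:] \textbf{Blockwise sign statistic.} For a candidate $\Theta$, let
\begin{equation}\label{stat}
S(\Theta)=\sup_{k\ge1}\ \max_B\ \sup_{z\in\V_k(B),\,\|z\|_F\le1}\ \frac{\langle\psi(\Theta),z\rangle}{\sqrt{k\,\omega(B)}} .
\end{equation}
\item[Step 2:] \textbf{Calibration.} Let $c_\alpha$ be the $(1-\alpha)$-quantile of \eqref{stat} when the indicators in $\psi$ are replaced by independent Bernoulli$(\tau)$ variables. Put
\[
\mathcal C_\alpha=\{\Theta:\ \max\nolimits_j\|\Theta_j\|_{\max}\le1,\ S(\Theta)\le c_\alpha\}.
\]
\item[Step 3:] \textbf{Rank selection.} Let $\hat\Theta$ minimize $\max_j\rank(\Theta_j)$ over $\mathcal C_{1/n}$. Set $\hat\Theta=0$ if this set is empty.
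\end{itemize}

Three comments are useful. First, $\hat\Theta$ does not depend on $K$, $Z$ or $f$. The constraints are semialgebraic in $(Y,\Theta)$, so a measurable choice exists. Second, the maximum over blocks is central to the argument. A good global fit only bounds $\|X\cdot(\hat\Theta-\Theta^0)\|_F^2$ by a multiple of $n$. All of that error could fall on a small, badly conditioned block. Our statistic gives each block an allowance that reflects its own number of parameters. Third, the search is exhaustive. The purpose of the estimator is to show what can be attained.

\section{Minimax Theory}

\subsection{Arbitrary Designs}

Let $V=\{v_{t,j}\}$ be factors in $[-1,1]^K$. Define the Gram matrix of individual $i$ by
\[
\Phi_i^X(V)=\sum_{t=1}^T\phi_{it}\phi_{it}',\qquad
\phi_{it}=(X_{0,it}v_{t,0}',\dots,X_{p,it}v_{t,p}')'\in\R^{dK}.
\]
For loadings $U=\{u_{i,j}\}$ in $[-1,1]^K$, define $\Psi_t^X(U)$ in the same way, with $u_{i,j}$ in place of $v_{t,j}$ and the sum taken over $i$. Replacing $X$ by $Z$ gives $\Phi_i^Z$ and $\Psi_t^Z$. The \emph{oracle risk} is
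\begin{equation}\label{oracle}
\Or_K(X,Z)=\frac1{NT}\max\Big\{\sup_V\sum_{i=1}^N\tr\big[\Phi_i^Z(I_{dK}+\Phi_i^X)^{-1}\big],\
\sup_U\sum_{t=1}^T\tr\big[\Psi_t^Z(I_{dK}+\Psi_t^X)^{-1}\big]\Big\}.
\end{equation}
The first sum is the Bayes risk of $N$ separate regressions with known factors, standard normal loadings and standard normal errors. The second is its counterpart with known loadings. For the target of Example 1 we write $\Or_{K,j}(X)$.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, the following hold for all $N$, $T$, $K$ and $X$.
\begin{itemize}
\item[(i)] For every target $Z$,
\[
cK^{-2}\,\Or_K(X,Z)\le\Rk_K(X,Z)\le r_K(Z):=CK^2\,\Or_{2K}(X,Z)\log^2n .
\]
\item[(ii)] For every $j$,
\[
\Rk_{K,j}(X)\le r_{K,j}:=CK^4\,\Or_{2K,j}(X)\log\big(e+1/\Or_{2K,j}(X)\big).
\]
\item[(iii)] The estimator $\hat\Theta$ attains all these upper bounds.
\end{itemize}
In particular, along any sequence of designs, $\Rk_{K,j}\to0$ for every fixed $K$ if and only if $\Or_{K,j}\to0$ for every fixed $K$.
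\end{theorem}

\textbf{Remark 1.} Wang, Su and Zhang (2022) impose eigenvalue conditions on the Gram matrices at the true factors and loadings, in addition to RSC. Theorem \ref{t1} shows that these matrices alone govern the minimax risk, once they are evaluated at all admissible factors and loadings. The rank is doubled because the estimation error is a difference of two matrices of rank $K$.

\textbf{Remark 2.} Suppose the model has an intercept and $X_{1,it}$ is constant on a block $B$. The proof of the lower bound gives $\Rk_{1,1}\ge c|B|/(NT)$. Under staggered adoption of a binary treatment there is always such a block with $|B|\ge cNT$. Uniform consistency over $\M_K$ is then impossible. Positive results for such designs need further restrictions, such as the strong factors of Bai and Ng (2021).

\subsection{Persistent Regressors}

Let $X_{0,it}=1$ and let $x_{it}=X_{1,it}\in[-1,1]$ be random. The other regressors are fixed and arbitrary. For $0<H<1$ and $1\le\ell\le T$, put $\sigma(g)=\min(1,g/\ell)^H$.

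\begin{ass}\label{a2}
For a constant $\bar A\ge1$:

(i) The paths $(x_{it})_{t\in[T]}$ are independent across $i$. For all $i$, $t$ and $g\ge1$, the law of $x_{it}$ given $(x_{is})_{s\le t-g}$ has a density bounded by $\bar A/\sigma(g)$.

(ii) $\E(x_{it}-x_{is})^2\le\bar A\,\sigma(|t-s|)^2$ for all $i$, $s$ and $t$.
\end{ass}

The two parts say that the change over $g$ periods is at least partly unpredictable at the scale $\sigma(g)$ and is no larger than that scale. For an example with $H=1/2$, take a stationary Gaussian autoregression with unit variance and coefficient $1-1/\ell$, and fold it into $[-1,1]$ by reflection. Part (i) may hold conditionally on common shocks. Define
\[
g_*=\max\big\{\ell^{2H/(1+2H)},\ \ell N^{-1/(2H)}\big\}\in[1,\ell].
\]
This number solves $\min(g,N)\,\sigma(g)^2=1$.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2},
\[
c\Big(\frac1N+\frac{g_*}T\Big)\le\E\,\Rk_{K,1}(X)\le C\Big(\frac1N+\frac{g_*}T\Big)\log^4n,
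\]
where $c$ and $C$ may also depend on $K$ and $\bar A$. The upper bound does not use Assumption \ref{a2}(ii), and it is attained by $\hat\Theta$.
\end{theorem}

\textbf{Remark 3.} For $H=1/2$ the rate is $N^{-1}+\sqrt\ell/T$. The effective number of periods is therefore $T/\sqrt\ell$, although a path has only about $T/\ell$ nearly independent stretches. For $\ell=T$ the rate is
\[
N^{-1}+N^{-1/(2H)}+T^{-1/(1+2H)} .
\]
The estimator uses neither $H$ nor $\ell$. The least favorable perturbation changes the slope on a window of $g_*$ periods and offsets this change by a loading in the intercept.

\subsection{Restricted Strong Convexity}

Say that $X$ satisfies $\mathrm{RSC}(\kappa,b,r)$ if
\[
\|X\cdot\Delta\|_F^2\ge\kappa(\|\Delta\|_F^2-b)
\quad\text{whenever}\quad
\max_j\|\Delta_j\|_{\max}\le1,\quad\Big(\sum_j\|\Delta_j\|_*\Big)^2\le r\|\Delta\|_F^2 .
\]
This is a version of Assumption 4 of Wang, Su and Zhang (2022) for bounded perturbations that is uniform in the true parameter. Their cone lies within the level $r=32dK$, and their tolerance $b$ has order $n$. Say that $X$ satisfies the \emph{block condition} $\mathrm{BC}(\kappa,b)$ if
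\[
\lambda_{\min}\Big(\sum_{(i,t)\in B}X_{it}X_{it}'\Big)\ge\kappa(|B|-b)\quad\text{for every block }B .
\]

\begin{theorem}\label{t3}
Let $\max_j\|X_j\|_{\max}\le1$, $\kappa>0$, $b\ge0$ and $r\ge d$.
\begin{itemize}
\item[(i)] $\mathrm{RSC}(\kappa,b,r)$ implies $\mathrm{BC}(\kappa,b)$.
\item[(ii)] $\mathrm{BC}(\kappa,b)$ implies $\mathrm{RSC}(\kappa/4,Cb,r)$, where $C$ depends only on $(\kappa,r,p)$.
\item[(iii)] Under $\mathrm{BC}(\kappa,b)$ and Assumption \ref{a1}, $\E\|\hat\Theta-\Theta^0\|_F^2\le C(n+b)$, where $C$ depends only on $(\kappa,K,p,f)$.
\end{itemize}
\end{theorem}

\textbf{Remark 4.} Uniform RSC is thus the usual no-multicollinearity condition, imposed on every block with sufficiently many cells. Chatterjee (2020) also reduces a low-rank recovery question to blocks, in the case of one binary regressor. Part (ii) allows general regressors and preserves the order of the tolerance, which is what a rate requires. When $b\le Cn$, part (iii) gives the mean squared error $N^{-1}+T^{-1}$ without a logarithm.

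\textbf{Remark 5.} RSC cannot deliver Theorem \ref{t2}. Take $g=\lfloor\eta\ell\rfloor\ge1$ with $\eta\le1$, $\Delta_{1,it}=\one\{t\le g\}$ and $\Delta_{0,it}=-x_{i1}\Delta_{1,it}$. Then $\|\Delta\|_F^2\ge Ng$ and $\E\|X\cdot\Delta\|_F^2\le\bar A\eta^{2H}Ng$. If $\bar A\eta^{2H}\le\kappa/4$, Markov's inequality shows that $\mathrm{RSC}(\kappa,b,r)$ requires $b\ge Ng/2$ with probability at least $1/2$. At fixed curvature, the term $b/(NT)$ then has order at least $\ell/T$. It does not vanish when $\ell$ is proportional to $T$.

\section{Specification Tests}

Let $\mathcal H$ be any set of $N\times T$ matrices, and consider $H_0:\Theta_j^0\in\mathcal H$. Leading cases are homogeneity across individuals, homogeneity over time, and additivity:
\[
\Theta^0_{j,it}=\beta_t,\qquad\Theta^0_{j,it}=\gamma_i,\qquad\Theta^0_{j,it}=\gamma_i+\beta_t .
\]
Given an upper bound $K$ on the ranks, reject $H_0$ if no $\Theta\in\mathcal C_\alpha\cap\M_K$ has $\Theta_j\in\mathcal H$.

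\begin{theorem}\label{t4}
Suppose Assumption \ref{a1} holds and $1/n\le\alpha<1$.
\begin{itemize}
\item[(i)] $\PP(\Theta^0\in\mathcal C_\alpha)\ge1-\alpha$. Hence the probability of rejecting any true hypothesis of the above form is at most $\alpha$.
\item[(ii)] With probability at least $1-2/n$, every $\Theta\in\mathcal C_\alpha\cap\M_K$ satisfies $L_Z(\Theta,\Theta^0)\le r_K(Z)$ for all $Z$, and $\|\Theta_j-\Theta_j^0\|_F^2\le NTr_{K,j}$ for all $j$.
\item[(iii)] If $\inf_{A\in\mathcal H}\|\Theta_j^0-A\|_F^2>NTr_{K,j}$, the test rejects with probability at least $1-2/n$.
\end{itemize}
\end{theorem}

\textbf{Remark 6.} The tests need neither the exact ranks nor identification. Where the design is uninformative, the confidence set is large. We do not claim that the separation in (iii) is optimal, since testing can be easier than estimation.

\section{Conclusion}

For bounded, strictly exogenous regressors, low-rank slopes that vary over individuals and time are about as hard to estimate as the least favorable regressions with known factors or known loadings. This comparison yields a criterion for uniform consistency, and the same estimator attains nearly sharp rates for persistent regressors. We leave open whether the logarithms can be removed and whether the rates of Theorem \ref{t2} can be attained in polynomial time.

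\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{Journal of the American Statistical Association} 116.
\item Belloni, A., M. Chen, O. H. Madrid Padilla and Z. Wang (2023). High-dimensional latent panel quantile regression with an application to asset pricing. \emph{Annals of Statistics} 51.
\item Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. \emph{IEEE Transactions on Information Theory} 66.
\item Chen, Y., X. Xi and C. L. Yu (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\item Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. \emph{Journal of Econometrics} 152.
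\item Chernozhukov, V., C. Hansen, Y. Liao and Y. Zhu (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.
\item Coudin, E. and J.-M. Dufour (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics Journal} 12.
\item Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. \emph{Annals of Statistics} 29.
\item D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.
\item Feng, J. (2019). Regularized quantile regression with interactive fixed effects. arXiv:1911.00166.
\item Foucart, S., D. Needell, R. Pathak, Y. Plan and M. Wootters (2021). Weighted matrix completion from non-random, non-uniform sampling patterns. \emph{IEEE Transactions on Information Theory} 67.
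\item Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69.
\item Matula, D. W. and L. L. Beck (1983). Smallest-last ordering and clustering and graph coloring algorithms. \emph{Journal of the ACM} 30.
\item Moon, H. R. and M. Weidner (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics} 23.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, Y., L. Su and Y. Zhang (2022). Low-rank panel quantile regression: estimation and inference. arXiv:2210.11062.
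\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133.
\item Xi, X., C. L. Yu and Y. Chen (2024). Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.
\end{list}}

\newpage
\appendix
\begin{center}{\Large Supplement}\end{center}

Section A proves the theorems from the lemmas in Section B. We refer to the $n$ rows and columns of the panel as \emph{lines}. Given an array $\Delta$, call
\[
m_{it}=(Z_{it}'\Delta_{it})^2\qquad\text{and}\qquad e_{it}=(X_{it}'\Delta_{it})^2
\]
the \emph{mass} and the \emph{energy} of a cell. Their sums over a block $B$ are $m(B)$ and $e(B)$. Their sums over the part of line $v$ that lies in $B$ are $m_v(B)$ and $e_v(B)$. We omit $B$ when it is the whole panel. Define
\[
\rho_k=\frac1{NT}\sup_{\Delta\in\M_k}\max\Big\{\sum_{i=1}^N\frac{m_i}{1+e_i},\ \sum_{t=1}^T\frac{m_t}{1+e_t}\Big\}.
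\]
Lemma \ref{lvar} shows that $\Or_k/(dk^2)\le\rho_k\le dk\,\Or_k$. The class $\M_k$ is closed under restriction to blocks. Hence, for $\Delta\in2\M_k$ and $B=I\times J$,
\begin{equation*}\tag{R}\label{R}
\sum_{i\in I}\frac{m_i(B)}{1+e_i(B)}\le4NT\rho_k,\qquad
\sum_{t\in J}\frac{m_t(B)}{1+e_t(B)}\le4NT\rho_k .
\end{equation*}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{t1}}

\subsubsection{The Lower Bound}

Fix $\Delta\in\M_K$ and use independent normal errors with unit variance. Let $\Theta^0_{it}=\xi_i(1+e_i)^{-1/2}\Delta_{it}$, where the $\xi_i$ are independent uniform signs. Then $\Theta^0\in\M_K$. A sufficient statistic for $\xi_i$ is $a_i\xi_i+N(0,1)$, where $a_i^2=e_i/(1+e_i)\le1$. Every estimator of $\xi_i$ therefore has mean squared error at least $c=\PP(N(0,1)>1)$. The Bayes risk equals
\[
\frac1{NT}\sum_i\frac{m_i}{1+e_i}\,\E\operatorname{Var}(\xi_i\mid Y).
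\]
The same argument applies to columns, so
\begin{equation}\label{low}
\Rk_K\ge c\rho_K\ge cK^{-2}\Or_K .
\end{equation}

\subsubsection{The Upper Bound in Statement (i)}

Put $k=2K$ and work on the event $\mathcal E$ of Lemma \ref{lenergy}. Let $\Theta\in\M_K$ satisfy $S(\Theta)\le C_0$, where $C_0$ is the constant in Lemma \ref{ldev}. Then $\Delta=\Theta-\Theta^0$ belongs to $2\M_k$, and
\begin{equation}\label{energy}
e(B)\le Ck\,s(B)\log\frac{en}{s(B)}\qquad\text{for every block }B .
\end{equation}
In particular $e(B)\le L\,s(B)$, with $L=Ck\log n\ge1$.

Let $M=\sum_{i,t}m_{it}>0$. The cells on lines with $m_v\le M/(2n)$ carry mass at most $M/2$. By symmetry, we may assume that the remaining cells with $m_i\le m_t$ carry mass at least $M/4$. For $l=1,\dots,Q$, where $Q=\lceil\log_2(2n)\rceil$, put $\mu_l=2^{-l}M$ and
\[
B_l=\{i:\mu_l<m_i\le2\mu_l\}\times\{t:m_t>\mu_l\},\qquad n_l=\#\{v:m_v>\mu_l\}.
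\]
The sets $B_l$ are disjoint and cover those cells, so $M/4\le\sum_lm(B_l)\le M$. Also $s(B_l)\le n_l$ and $\sum_l\mu_ln_l\le2\sum_vm_v=4M$. The Cauchy--Schwarz inequality and \eqref{R} give
\[
m(B_l)^2\le4NT\rho_k\sum_im_i(B_l)\big(1+e_i(B_l)\big)\le4NT\rho_k\big(m(B_l)+2L\mu_ln_l\big).
\]
Summing over $l$, we get
\[
(M/4)^2\le Q\sum_lm(B_l)^2\le36\,QLM\,NT\rho_k .
\]
Therefore
\begin{equation}\label{up1}
L_Z(\Theta,\Theta^0)=\frac M{NT}\le576\,QL\rho_k\le CK^2\Or_{2K}\log^2n .
\end{equation}

\subsubsection{The Upper Bound in Statement (ii)}

Keep the same $\Delta$, and let $m_{it}=\Delta_{j,it}^2\le4$. By symmetry assume $N\ge T$. We remove the lines one at a time, as in the degeneracy ordering of a graph (Matula and Beck, 1983). At each step we remove a line whose energy in the remaining block is smallest. If $s$ lines remain, their energies sum to twice the energy of that block. By \eqref{energy}, the removed line has energy at most $Ck\log(en/s)$ in the remaining block.

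Apply Lemma \ref{lcut} to $\Delta_j$ and this order. It gives an initial segment $P$ and a block $B$ with $M_1:=m(B)\ge M/(256k^2)$. Put $s_0=M_1/(8T)$. There are two cases.

Suppose $B$ consists of the rows in $P$ and the columns outside $P$. Delete the rows that were removed when fewer than $s_0$ lines remained. There are fewer than $s_0$ of them, so they carry mass at most $4Ts_0=M_1/2$. Every other row of $B$ has $e_i(B)\le Ck\log(en/s_0)$.

Suppose instead that $B$ consists of the rows outside $P$ and the columns in $P$. Then $B$ has at least $M_1/(4T)\ge s_0$ rows, and all of them were present when its columns were removed. Every column of $B$ therefore has $e_t(B)\le Ck\log(en/s_0)$.

Let $y=M_1/(NT)\le4$. Since $n\le2N$, we have $en/s_0\le16e/y$. In either case \eqref{R} gives $y\le Ck\rho_k\log(16e/y)$. Treating $y\le\rho_k$ and $y>\rho_k$ separately, we obtain $y\le Ck\rho_k\log(e+1/\rho_k)$. The function $x\log(e+1/x)$ is increasing, so Lemma \ref{lvar} yields
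\begin{equation}\label{up2}
\frac{\|\Delta_j\|_F^2}{NT}\le256k^2y\le CK^4\Or_{2K,j}\log(e+1/\Or_{2K,j}).
\end{equation}

\subsubsection{Proof of Statement (iii)}

By Lemma \ref{lenergy}, with probability at least $1-3/n$ both $\mathcal E$ and $\{\Theta^0\in\mathcal C_{1/n}\}$ occur. Then $\hat\Theta\in\M_K$ and $S(\hat\Theta)\le c_{1/n}\le C_0$. So \eqref{energy}--\eqref{up2} apply to $\hat\Theta$.

On the complementary event the loss is at most $4d\sum_j\|Z_j\|_F^2/(NT)$. Take $\Delta_j$ to be the matrix of ones and the other components to be zero. This shows that $\rho_1\ge\|Z_j\|_F^2/(NT(1+T))$. The complementary event thus adds at most $12d^2\rho_1\le C\Or_{2K}$ to the risk. Enlarging $C$ proves (iii) and the upper bounds in (i) and (ii). The last assertion of the theorem follows from (ii) and \eqref{low}. \qed

\subsection{Proof of Theorem \ref{t2}}

In this proof constants may also depend on $K$ and $\bar A$.

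\subsubsection{The Lower Bound}

Taking $\Delta_1$ to be the matrix of ones gives $\rho_1\ge1/(1+N)$. Next let $g=\lceil g_*\rceil\le T$, and take
\[
\Delta_{1,it}=\one\{t\le g\},\qquad\Delta_{0,it}=-x_{i1}\one\{t\le g\},
\]
with the other components zero. This array lies in $\M_1$, and $e_{it}=(x_{it}-x_{i1})^2\one\{t\le g\}$. By Assumption \ref{a2}(ii),
\[
\E e_i\le\bar Ag_*\sigma(g_*)^2,\qquad\E e_t\le\bar AN\sigma(g_*)^2 .
\]
The smaller of these bounds equals $\bar A$. Jensen's inequality gives $\E\rho_1\ge g_*/((1+\bar A)T)$. Now apply \eqref{low}.

\subsubsection{The Upper Bound}

Put $k=2K$ and $\Delta=\hat\Theta-\Theta^0$. With probability at least $1-4/n$, we have $\Delta\in2\M_k$, inequality \eqref{energy} holds, and so does the conclusion of Lemma \ref{lminor} with $q=\lceil C\log n\rceil$. The loss never exceeds $4$, so the exceptional event contributes at most $16/N$ to the risk.

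We may assume $\Delta_1\ne0$. Lemma \ref{lflat} gives a block $B=I\times J$ and $h\in(0,2]$ such that
\[
|\Delta_{1,it}|\ge h\ \text{ on }B,\qquad\|\Delta_1\|_F^2\le Ch^2|B|\log^2n .
\]
It suffices to show that
\begin{equation}\label{goal}
h^2|B|\le C(Ng_*+T)\log^2n .
\end{equation}
This is immediate if $h<1/n$, if $|I|<q$, or if $|J|\le2qg_*$. Otherwise put $g=\lfloor|J|/q\rfloor$, so that $g\ge|J|/(2q)\ge g_*$.

List $J$ in increasing order. Split its first $gq$ elements into $g$ groups according to their position modulo $g$. Each group has $q$ periods, any two of which are at least $g$ apart. Also choose $\lfloor|I|/q\rfloor$ disjoint groups of $q$ rows from $I$. This gives at least $|B|/(4q^2)$ disjoint $q\times q$ blocks in $B$. Lemma \ref{lminor} and \eqref{energy} imply
\[
ch^2|B|\,\sigma(g)^2\le e(B)\le C(N+2qg)\log n .
\]
Since $g\ge g_*$, we have $\sigma(g)^{-2}\le\min(g_*,N)$. The function $u/\sigma(u)^2$ is monotone on $[g_*,\ell]$ and equals $u$ on $[\ell,T]$. Hence $g/\sigma(g)^2\le\max(Ng_*,T)$. These two bounds give \eqref{goal}. \qed

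\subsection{Proof of Theorem \ref{t3}}

\subsubsection{Proof of Statement (i)}

For a unit vector $a$, let $\Delta_{it}=a\one\{(i,t)\in B\}$. Then $\|\Delta\|_F^2=|B|$ and $(\sum_j\|\Delta_j\|_*)^2\le d|B|$. Apply RSC to this array.

\subsubsection{Proof of Statement (ii)}

Let $\Delta\ne0$ be admissible. Put $M=\|\Delta\|_F^2$ and $\nu=\sum_j\|\Delta_j\|_*$, so that $\nu^2\le rM$. Splitting the singular values equally between loadings and factors gives $\Delta_{j,it}=u_{i,j}'v_{t,j}$ with
\[
\alpha_i^2=\sum_j|u_{i,j}|^2,\qquad\beta_t^2=\sum_j|v_{t,j}|^2,\qquad\sum_i\alpha_i^2=\sum_t\beta_t^2=\nu .
\]
Discard the lines with $\alpha_i=0$ or $\beta_t=0$, and put $z_{it}=\Delta_{it}/(\alpha_i\beta_t)$. Then $|z_{it}|\le1$.

\emph{Step 1: truncation.} Let $\Lambda^2=4dr$ and $q=\lceil4r\rceil$. Give row $i$ the probability $\alpha_i^2/\nu$, and let $a_l$ be the $(l/q)$-quantile of $\alpha_i$, for $l\in[q]$. Let $\bar\alpha_i$ be the smallest $a_l$ with $a_l\ge\alpha_i$. The set $G=\{(i,t):\bar\alpha_i\beta_t\le\Lambda\}$ is a disjoint union of at most $q$ blocks. On each of them, $\max_i\alpha_i\max_t\beta_t\le\Lambda$.

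There are at most $\nu^2/\Lambda^2$ cells with $\alpha_i\beta_t>\Lambda$, and they contribute at most $d\nu^2/\Lambda^2\le M/4$ to $M$. For each $y$, the rows with $\alpha_i\le y<\bar\alpha_i$ have probability at most $1/q$. Taking $y=\Lambda/\beta_t$ shows that the other cells outside $G$ contribute at most $\nu^2/q\le M/4$. Thus $\sum_G|\Delta_{it}|^2\ge M/2$.

\emph{Step 2: rounding.} We use Grothendieck's inequality (Vershynin, 2018, Theorem 3.5.1) in its dual form. A matrix of inner products between vectors of norm at most one equals $2\,\E[\xi_i\tilde\xi_t]$ for some random signs $\xi_i$ and $\tilde\xi_t$. Apply this to each coordinate of $z_{it}$, and average $D=\lceil16d^2r/\kappa\rceil$ independent copies. This gives a random array $\hat z$ with
\[
\E\hat z_{it}=z_{it},\qquad\E|\hat z_{it}-z_{it}|^2\le4d/D,\qquad|\hat z_{it}|^2\le4d .
\]
It is constant on each block of a partition of the panel into at most $4^{dD}$ blocks.

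\emph{Step 3: the block condition.} Intersect this partition with the blocks of $G$. On a resulting block $B$, let $w$ be the value of $\hat z$. Write $\alpha_i^2\beta_t^2=\iint\one\{\alpha_i^2>x\}\one\{\beta_t^2>y\}\,dx\,dy$, with integration over a rectangle of area at most $\Lambda^2$. Applying the block condition for each $(x,y)$ gives
\[
\sum_B\alpha_i^2\beta_t^2(w'X_{it})^2\ge\kappa|w|^2\Big(\sum_B\alpha_i^2\beta_t^2-\Lambda^2b\Big).
\]
Sum over these blocks, of which there are at most $q4^{dD}$, and take expectations. We have $\E(\hat z_{it}'X_{it})^2\le(z_{it}'X_{it})^2+4d^2/D$ and $\E|\hat z_{it}|^2\ge|z_{it}|^2$. Hence
\[
\|X\cdot\Delta\|_F^2+4d^2\nu^2/D\ge\kappa M/2-4\kappa dq4^{dD}\Lambda^2b .
\]
The second term on the left is at most $\kappa M/4$, which proves (ii).

\subsubsection{Proof of Statement (iii)}

With probability at least $1-3/n$, the array $\Delta=\hat\Theta-\Theta^0$ lies in $2\M_{2K}$ and satisfies \eqref{energy}. In particular $\|X\cdot\Delta\|_F^2\le CKn$. Part (ii), applied to $\Delta/2$ with $r=2dK$, gives $\|\Delta\|_F^2\le C(n+b)$. The exceptional event contributes at most $12dNT/n\le Cn$. \qed

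\subsection{Proof of Theorem \ref{t4}}

Statement (i) follows from Lemma \ref{lenergy}(i). Since $c_\alpha\le C_0$, inequalities \eqref{up1} and \eqref{up2} hold on $\mathcal E$ for every $\Theta\in\mathcal C_\alpha\cap\M_K$. The event $\mathcal E$ does not depend on $Z$ or $j$. This proves (ii), and (iii) follows from (ii). \qed

\section{Some Technical Lemmas}

\subsection{Lemmas for the Proof of Theorem \ref{t1}}

\begin{lemma}\label{ldev}
Let $g_{it}:\R\to\R$ be independent random $1$-Lipschitz functions with $g_{it}(0)=0$. Put $G(z)=\sum_{i,t}[g_{it}(z_{it})-\E g_{it}(z_{it})]$, and fix radii $R_{k,B}>0$. There is a constant $C_0$, depending only on $p$, such that with probability at least $1-1/n$,
\[
|G(z)|\le C_0R_{k,B}\sqrt{k\,\omega(B)}
\]
for all $k\ge1$, all blocks $B$, and all $z\in\V_k(B)$ with $\|z\|_F=R_{k,B}$.
\end{lemma}

\begin{proof}
Fix $k$ and $B$, and put $D=dk\,s(B)$. The entries of $z\in\V_k(B)$ are quadratic polynomials in $D$ loadings and factors. For $m\ge D$, any $m$ quadratic polynomials in $D$ variables have at most $(16em/D)^D$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). At $m=9D$ this number is below $2^m$. So the halfspaces $\{w:\langle w,z\rangle>0\}$, $z\in\V_k(B)$, have VC dimension below $9D$.

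Under any probability measure, a class of VC dimension $v$ has at most $e(v+1)(2e/\eta)^v$ members whose pairwise symmetric differences have measure at least $\eta$ (Haussler, 1995). Under the standard Gaussian measure, the halfspaces of two unit vectors $z$ and $\tilde z$ differ on a set of measure $\angle(z,\tilde z)/\pi\ge\|z-\tilde z\|_F/\pi$. The unit vectors of $\V_k(B)$ therefore have $\eta$-entropy at most $CD\log(C/\eta)$.

By Hoeffding's inequality, $G$ has sub-Gaussian increments with respect to $\|\cdot\|_F$, and $G(0)=0$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process by a constant times the sum of the entropy integral and $x$ times the diameter, with probability at least $1-2e^{-x^2}$. Here it gives
\[
\sup_z|G(z)|\le CR_{k,B}(\sqrt D+x).
\]
Take $x^2=4k\omega(B)$, and note that $D\le dk\omega(B)$. There are at most $\binom ns\le(en/s)^s$ blocks with $s(B)=s$, and $s\log(en/s)\ge\log(en)$. The total failure probability is at most $2n\sum_{k\ge1}(en)^{-3k}\le1/n$.
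\end{proof}

\begin{lemma}\label{lenergy}
Suppose Assumption \ref{a1} holds.
\begin{itemize}
\item[(i)] $\PP(S(\Theta^0)\le c_\alpha)\ge1-\alpha$, and $c_\alpha\le C_0$ for $\alpha\ge1/n$.
\item[(ii)] There is an event $\mathcal E$ of probability at least $1-2/n$ on which every $\Theta\in\M_K$ with $S(\Theta)\le C_0$ satisfies
\[
\|(X\cdot(\Theta-\Theta^0))_B\|_F^2\le(8C_0/f)^2\,2K\omega(B)\qquad\text{for all blocks }B .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The variables $\zeta_{it}=F_{it}(\epsilon_{it})$ are independent and uniform on $(0,1)$ (Rosenblatt, 1952). The growth condition shows that $\epsilon_{it}\le0$ if and only if $\zeta_{it}\le\tau$. The indicators in $\psi(\Theta^0)$ are thus independent Bernoulli$(\tau)$ variables. Lemma \ref{ldev} with $g_{it}(y)=\psi_{it}(\Theta^0)y$ gives $\PP(S(\Theta^0)\le C_0)\ge1-1/n$. This proves (i).

For (ii), define
\[
g_{it}(y)=\big(y\sgn(\zeta_{it}-\tau)-|\zeta_{it}-\tau|/f\big)_+ .
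\]
These functions are independent, convex, $1$-Lipschitz, and zero at zero. The growth condition implies $2df\le\min(\tau,1-\tau)$. For $|y|\le2d$ we claim that
\begin{equation}\label{g}
\E g_{it}(y)=fy^2/2,\qquad g_{it}(y)\le y\big(\one\{\epsilon_{it}\le y\}-\one\{\epsilon_{it}\le0\}\big).
\end{equation}
The identity follows by integration. The right side of the inequality is nonnegative. If $g_{it}(y)>0$, then $\zeta_{it}$ lies strictly between $F_{it}(0)$ and $F_{it}(y)$. So $\epsilon_{it}$ lies strictly between $0$ and $y$, and the right side equals $|y|\ge g_{it}(y)$.

Let $k=2K$ and $R=R_{k,B}=(8C_0/f)\sqrt{k\omega(B)}$. Let $\mathcal E$ be the event that $S(\Theta^0)\le C_0$ and that the conclusion of Lemma \ref{ldev} holds for these functions and radii. Put $z=(X\cdot(\Theta-\Theta^0))_B$. Then $\pm z\in\V_k(B)$ and $\|z\|_{\max}\le2d$. By \eqref{g},
\[
\sum_{i,t}g_{it}(z_{it})\le\langle\psi(\Theta^0)-\psi(\Theta),z\rangle\le2C_0\|z\|_F\sqrt{k\omega(B)} .
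\]
Suppose $\|z\|_F\ge R$, and let $\tilde z=Rz/\|z\|_F$. Convexity and \eqref{g} give
\[
\sum_{i,t}g_{it}(z_{it})\ge\frac{\|z\|_F}R\sum_{i,t}g_{it}(\tilde z_{it})
\ge\|z\|_F\Big(\frac{fR}2-C_0\sqrt{k\omega(B)}\Big)=3C_0\|z\|_F\sqrt{k\omega(B)} .
\]
This is a contradiction, so $\|z\|_F<R$.
\end{proof}

\begin{lemma}\label{lvar}
Every $\Delta\in\M_k$ can be written as $\Delta_{j,it}=u_{i,j}'v_{t,j}$ with $u_{i,j},v_{t,j}\in[-1,1]^k$. Moreover, $\Or_k/(dk^2)\le\rho_k\le dk\,\Or_k$.
\end{lemma}

\begin{proof}
Among the columns of $\Delta_j$, choose a basis of the column space with the largest volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Padding with zeros gives the factorization.

Stack the $u_{i,j}$ into $u_i\in\R^{dk}$. Then $m_i=u_i'\Phi_i^Zu_i$, $e_i=u_i'\Phi_i^Xu_i$ and $|u_i|^2\le dk$. Let
\[
\lambda_i=\max_{u\ne0}\frac{u'\Phi_i^Zu}{u'(I_{dk}+\Phi_i^X)u},\qquad\text{so that}\qquad
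\lambda_i\le\tr[\Phi_i^Z(I_{dk}+\Phi_i^X)^{-1}]\le dk\lambda_i .
\]
Since $1+e_i\ge u_i'(I_{dk}+\Phi_i^X)u_i/(dk)$, we have $m_i/(1+e_i)\le dk\lambda_i$.

Conversely, given $V$, let $u_i$ attain $\lambda_i$ with $|u_i|^2=1/k$. The resulting array lies in $\M_k$, and $1+e_i\le k\,u_i'(I_{dk}+\Phi_i^X)u_i$. Thus $m_i/(1+e_i)\ge\lambda_i/k$. Sum over $i$, and repeat the argument for columns.
\end{proof}

\begin{lemma}\label{lcut}
Let $A\ne0$ be an $N\times T$ matrix of rank at most $k$, and order its $n$ lines arbitrarily. There is an initial segment $P$ such that one of the blocks $\{i\in P\}\times\{t\notin P\}$ and $\{i\notin P\}\times\{t\in P\}$, call it $B$, satisfies $\|A_B\|_F^2\ge\|A\|_F^2/(256k^2)$.
\end{lemma}

\begin{proof}
Put $M=\|A\|_F^2$. Let $u$ and $v$ be leading unit singular vectors, so that $u'Av\ge\sqrt{M/k}$. Give row $i$ an interval of length $u_i^2$ and column $t$ an interval of length $v_t^2$. Place these intervals side by side in $[0,2]$ in the given order. Denote their midpoints by $y_i$ and $y_t$.

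Let $\eta=1/(16k)$, and call a cell \emph{near} if $|y_i-y_t|\le\eta$. The intervals do not overlap, so $|y_i-y_t|\ge v_t^2/2$. For a near cell, the interval of $t$ therefore lies in $[y_i-2\eta,y_i+2\eta]$. It follows that $\sum_{\rm near}u_i^2v_t^2\le4\eta$. Let $M_{\rm far}$ be the sum of $A_{it}^2$ over the other cells. The Cauchy--Schwarz inequality gives
\[
\sqrt{M/k}\le u'Av\le\sqrt{4\eta M}+\sqrt{M_{\rm far}},
\]
so $M_{\rm far}\ge M/(4k)$.

Draw $x$ uniformly from $[0,2]$, and let $P$ consist of the lines with midpoint at most $x$. This is an initial segment. It separates the row and the column of each far cell with probability at least $\eta/2$. For some $x$, the two blocks in the statement together carry at least $M/(128k^2)$.
\end{proof}

\subsection{Lemmas for the Proof of Theorem \ref{t2}}

\begin{lemma}\label{lflat}
Let $A\ne0$ be an $N\times T$ matrix of rank at most $k$. There are a block $B$ and $h>0$ such that $|A_{it}|\ge h$ on $B$ and $\|A\|_F^2\le Ch^2|B|\log^2n$. The constant $C$ depends only on $k$.
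\end{lemma}

\begin{proof}
Put $M=\|A\|_F^2$. The singular value decomposition gives $A_{it}=u_i'v_t$, with $u_i,v_t\in\R^k$, $\sum_i|u_i|^2=M$ and $\sum_t|v_t|^2\le k$. Discard the rows with $|u_i|^2\le M/(4kN)$, the columns with $|v_t|^2\le1/(4T)$, and the cells with $A_{it}^2<|u_i|^2|v_t|^2/(4k)$. Each of these steps removes at most $M/4$ of the sum of squares.

Partition the unit sphere of $\R^k$ into at most $C$ sets of diameter at most $1/(8\sqrt k)$. Classify the retained rows by the set containing $u_i/|u_i|$ and by the dyadic range of $|u_i|$. Do the same for the retained columns. This gives at most $C\log^2n$ blocks. In one of them, $B$, the retained cells carry at least $cM/\log^2n$.

Since $B$ contains a retained cell, $|A_{it}|\ge|u_i||v_t|/(4\sqrt k)$ throughout $B$. Let $h$ be the minimum of the right side over $B$. Then $h\le|A_{it}|\le16\sqrt k\,h$ on $B$, which proves the lemma.
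\end{proof}

\begin{lemma}\label{lminor}
Suppose the regressors are bounded by one and Assumption \ref{a2}(i) holds. There are constants $c$ and $C$, depending only on $(k,p,\bar A)$, such that for $q=\lceil C\log n\rceil$ the following holds with probability at least $1-1/n$. Let $B$ be any $q\times q$ block whose periods are at least $g$ apart. Let $h\ge1/n$, and let $\Delta\in2\M_k$ satisfy $|\Delta_{1,it}|\ge h$ on $B$. Then
\[
e(B)\ge c\,h^2q^2\sigma(g)^2 .
\]
\end{lemma}

\begin{proof}
Fix $B$. Since $\sigma$ is nondecreasing, we may take $g$ to be the smallest gap between its periods. On $B$ we have
\[
X_{it}'\Delta_{it}=\Delta_{1,it}(x_{it}-W_{it}),\qquad W_{it}=-\frac{\sum_{j\ne1}X_{j,it}\Delta_{j,it}}{\Delta_{1,it}} .
\]
Let $\mathcal W$ be the set of all $q\times q$ matrices $W$ obtained from arrays $\Delta\in2\M_k$ with $|\Delta_{1,it}|\ge1/n$ on $B$. This set does not depend on $x$. Put $\gamma=\sigma(g)/(5e\bar A)$, and note that $\gamma\ge c/n$.

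By Lemma \ref{lvar}, $\mathcal W$ is parametrized by a subset of $[-1,1]^{2dkq}$. On that subset the parametrization is $Cn^2$-Lipschitz in the maximum norm. Hence $\mathcal W$ has a $(\gamma/2)$-net in the maximum norm with at most $n^{C_1q}$ elements, where $C_1$ depends only on $(k,p,\bar A)$.

By independence across $i$ and successive conditioning over $t$, the $q^2$ variables $(x_{it})_{(i,t)\in B}$ have joint density at most $(\bar A/\sigma(g))^{q^2}$. A Euclidean ball of radius $\gamma q$ in $\R^{q^2}$ has volume at most $(5\gamma)^{q^2}$. So these variables lie within distance $\gamma q$ of a given net point with probability at most $e^{-q^2}$.

There are at most $n^{2q}$ choices of $B$. If $q\ge(C_1+3)\log n$, a union bound over blocks and net points has total probability at most $n^{(C_1+2)q}e^{-q^2}\le1/n$. Outside this event,
\[
\sum_{(i,t)\in B}(x_{it}-W_{it})^2\ge\gamma^2q^2/4
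\]
for every $B$ and every $W\in\mathcal W$. Multiplying by $h^2$ proves the lemma.
\end{proof}

\end{document}
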